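# Finite Platoons in Occupation-Measure Mean-Field Control: Atomic Optima and Exact Finite-Agent Deployment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Occupation-measure mean-field control (OM-MFC) describes a large swarm by a measure, and Frank–Wolfe methods approximate the optimal measure by finite mixtures of trajectories. This paper shows that for every smooth interaction kernel, including the Gaussian, the optimum is typically a finite mixture itself. For smooth controllable systems launched from finitely many sites, in any dimension and without convexity of the interaction, the optimal swarm consists of finitely many point-like platoons. This holds for an open dense set of terminal costs, and almost surely after an arbitrarily small smooth random perturbation. For analytic convex problems in dimension $d$, a random perturbation of size $\sigma$ leaves $O(\log^{d-1}(1/\sigma))$ platoons with high probability, and the exponent is sharp. Every exact optimum of the $N$-agent problem, for large $N$, has the same platoon structure, and its cost is determined up to $O(N^{-3})$. A finite-branching theorem is also proved for general constrained dynamics and arbitrary initial distributions.

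## 1 Introduction

A fleet of UAVs leaving a few bases, or a batch of satellites leaving one launcher, has to spread out as it travels. Mean-field control expresses this requirement through a repulsive pairwise cost, often a Gaussian kernel [16,17]. Yu, You and Pei [17,18] pose the problem over occupation measures and solve it by Frank–Wolfe (FW) iterations, each of which calls a single-agent optimal control solver. With finitely many launch sites, as in all the experiments of [17], each iterate is a finite mixture of trajectories. The number of trajectories may grow at every step, however, and the structure of the limit is not determined there. That work ends by asking how the solution can be deployed on finitely many agents, for instance by assigning them to representative trajectories. This raises a more basic question: does the optimal swarm have finitely many representative trajectories at all?

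The known mechanisms for finite support do not decide this. Representer theorems give finitely many curves when the coupling involves finitely many measurements [4], but a Gaussian kernel has infinite rank. Analyticity gives finite support in one dimension [13,14], but in higher dimensions analytic functions can vanish on curves. For static energies with repulsion of order $-|x|^\alpha$ at the origin, minimizers have positive dimension when $\alpha<2$ [1] and finite support when $\alpha>2$ [6]. The Gaussian is the borderline case $\alpha=2$, where continuous supports do occur. Analyses of fast algorithms over measures take finite support and nondegeneracy as hypotheses [5,8].

For finitely many agents, the available results concern approximation. They include $\Gamma$-convergence [9], dimension-dependent rates for Lipschitz costs [7], and a relaxation gap $O(\min(q,N)/N^2)$ for a smooth coupling through a $q$-dimensional aggregate [3]. In OM-MFC the aggregate is infinite-dimensional, so the last bound is $O(1/N)$.

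Our approach uses the concavity of the optimal value as a function of the cost. Each independent way of shifting mass among optimal trajectories contributes curvature to this function, while its total curvature has finite mean under a random perturbation. Obtaining generic properties of minimizing measures from the value function goes back to Mañé [11] and Bernard and Contreras [2]. Counting dimensions by an averaged trace is the idea behind Stein's formula and degrees of freedom in constrained regression [12,15]. Here these ideas are applied to an infinite-rank coupling on path space. To perturb only the terminal cost, we show that optimal trajectories depend on their endpoints more smoothly than that cost does.

The contributions are the following.

- **Finite branching.** For the general constrained systems of [17], with a smooth kernel and any initial distribution, a small random perturbation of the costs makes the population split only finitely many times (Theorem 1).
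- **Finite platoons.** For smooth systems and a generic terminal cost, the optimum is a unique, nondegenerate mixture of finitely many trajectories (Theorem 2).
- **Number of platoons.** For analytic convex problems the number is $O(\log^{d-1}(1/\sigma))$, which is optimal up to iterated logarithms (Theorem 3 and Proposition 1).
- **Exact deployment.** For large $N$, every optimal $N$-agent strategy assigns the agents to these platoons, with weights and trajectories adjusted by $O(1/N)$ (Theorem 4).

Sections 2 and 3 set up the problem. Section 4 proves the dimension bound and treats general systems. Section 5 treats smooth systems, Section 6 gives applications, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Motivation: From $N$ Agents to Plans

### 2.1 The $N$-Agent Cost

Each agent obeys $\dot x=f(x,u)$ on $[0,T]$, with $x\in\mathbb R^d$. For trajectories $\omega=(x,u)$ and $\omega'=(x',u')$, put
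$$
c(\omega)=\int_0^T\ell_0(t,x,u)\,dt+\Psi(x(T)),\qquad
I(\omega,\omega')=\lambda\int_0^TW(x(t)-x'(t))\,dt .
$$
Throughout, $\lambda>0$ and $W$ is bounded, even and $C^\infty$. It need not be positive semidefinite unless this is stated. The $N$-agent cost of [17] is
$$
J_N=\frac1N\sum_ic(\omega_i)+\frac1{N^2}\sum_{i,l}I(\omega_i,\omega_l).
$$

### 2.2 Measures on Trajectories

A *plan* is a probability measure $P$ on the trajectory space $\Gamma$ under which $x(0)$ has a prescribed law $\rho_0$. Its cost is
$$
J(P)=\int c\,dP+I(P,P),\qquad I(\eta,\eta):=\iint I\,d\eta\,d\eta . \tag{1}
$$
Thus $J_N$ is the cost of an empirical plan. We write $J^*=\inf J$. For a signed measure $\eta$ on $\Gamma$, we write $\eta_t$ for its image under $\omega\mapsto x(t)$.

## 3 The Platoon Problem

### 3.1 Problem Statement

We consider two classes of systems.

**General systems.** As in [17], states and controls lie in compact sets $\mathcal X$ and $\mathcal U$, and $f,\ell_0,\Psi$ are continuous. We take $\Gamma$ to be the compact metrizable space of relaxed trajectories in $\mathcal X$, and assume that a plan exists. By superposition [17, Lemma 2], the feasible pairs of OM-MFC are exactly the occupation measures of plans. Minimizing (1) is therefore the OM-MFC problem.

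**Smooth systems.** Here there are no state or control constraints, and the following hold.

- **(S1)** $\rho_0=\sum_{m=1}^M\pi_m\delta_{z_m}$, with distinct *sites* $z_m$ and $\pi_m>0$.
- **(S2)** $f=f_0(x)+G(x)u$ and $\ell_0=\frac12|u|^2+V(t,x)$, with $f_0,G,V\in C^\infty$ and $\Psi\in C^3$. The drift has at most linear growth, $G$ is bounded, and $V,\Psi$ are bounded below.
- **(S3)** The endpoint map $E_z:L^2(0,T;\mathbb R^{n_u})\to\mathbb R^d$ from each initial state $z$ has surjective differential everywhere.

Condition (S3) says that the linearization along each trajectory is controllable. It holds for $\dot x=u$ and for $\ddot q=F(q,\dot q)+u$. Trajectories of a smooth system are identified with pairs $(z,u)$. Optimal states and controls are bounded (Section 5.1), and averaging a relaxed control lowers its cost. So this is again OM-MFC, with $\mathcal X$ and $\mathcal U$ large balls.

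### 3.2 The Branching Number

The ways of reweighting a plan without changing its initial law form the space
$$
T_P=\{hP:\ h\in L^\infty(P),\ (hP)_0=0\}.
$$
We call $b(P)=\dim T_P$ the *branching number*.

To interpret it, disintegrate $P=\int P_z\,d\rho_0(z)$ and say that $z$ *splits* if $P_z$ is not a Dirac mass. Any set $B$ of splitting states with $\rho_0(B)>0$ carries a nonzero element of $T_P$. Indeed, take $h=1_B(x(0))(\varphi-\int\varphi\,dP_{x(0)})$ for a suitable $\varphi$ in a countable separating family of bounded functions. Hence, if $b(P)<\infty$, the splitting states are finitely many atoms of $\rho_0$, up to a null set, and
$$
b(P)=\sum_{z\text{ atom of }\rho_0}\big(\#\operatorname{supp}P_z-1\big).
$$
With $M$ sites, such a plan is a mixture of exactly $M+b(P)$ trajectories, which we call *platoons*.

## 4 Finite Branching of Optimal Plans

Let $e_j$ be bounded continuous functions of the state path, and let $g_j$ be independent random variables. Suppose that $\xi=\sum_jg_je_j$ converges uniformly almost surely. Replace $c$ by $c+\xi$, let $F(g)$ be the optimal value, and put
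$$
\|\eta\|_\xi^2=\sum_j\Big(\int e_j\,d\eta\Big)^2 .
$$

**Lemma 1 (Dimension bound).** *Suppose that one of the following holds:*

1. *the $g_j$ are uniform on $[-1,1]$ and $L:=\sum_j\|e_j\|_\infty<\infty$;*
2. *the $g_j$ are standard Gaussian and $L:=\sup_n\mathbb E\|\sum_{j\le n}g_je_j\|_\infty<\infty$.*

*Then there is a random variable $R\ge0$ with $\mathbb ER\le L$ such that, almost surely, the following holds for every optimal plan $P$, every subspace $\mathcal V\subset T_P$ and every $\Lambda\ge0$. If $\|\cdot\|_\xi$ is a norm on $\mathcal V$ and $I(\eta,\eta)\le\Lambda\|\eta\|_\xi^2$ on $\mathcal V$, then*
$$
\dim\mathcal V\le2\Lambda R .
$$
*Moreover, almost surely, each $\int e_j\,dP$ has the same value for all optimal plans.*

**Proof.** Write $F_j(s)$ for the value of $F$ after adding $s$ to $g_j$. As an infimum of affine functions, $F_j$ is concave and $\|e_j\|_\infty$-Lipschitz. By Lebesgue's differentiation theorem and Fubini's theorem, $F_j'(0)$ and
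$$
R_j=\lim_{s\to0}s^{-2}\big(2F_j(0)-F_j(s)-F_j(-s)\big)\in[0,\infty)
$$
exist almost surely for all $j$. For an optimal plan $P$ we have $F_j(s)\le F_j(0)+s\int e_j\,dP$. Thus $\partial_jF=\int e_j\,dP$, which proves the last assertion.

As a function of $g_j$, $R_j$ is the absolutely continuous part of the nonnegative measure $-\partial_j^2F$. In case 1, integration over $[-1,1]$ gives $\mathbb ER_j\le\|e_j\|_\infty$. In case 2, integration by parts gives $\mathbb ER_j\le-\mathbb E[g_j\partial_jF]$, and
$$
\Big|\sum_{j\le n}g_j\partial_jF\Big|=\Big|\int\sum_{j\le n}g_je_j\,dP\Big|\le\Big\|\sum_{j\le n}g_je_j\Big\|_\infty .
$$
In both cases $R=\sum_jR_j$ satisfies $\mathbb ER\le L$.

Fix $\eta\in T_P$ and $\tau\in\mathbb R$. For small $s$, both $P\pm s\tau\eta$ are plans. Using them as competitors for $F_j(\pm s)$ gives
$$
F_j(s)+F_j(-s)\le2F_j(0)+2s^2\tau\int e_j\,d\eta+2s^2\tau^2I(\eta,\eta).
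$$
Hence $2\tau^2I(\eta,\eta)+2\tau\int e_j\,d\eta+R_j\ge0$ for all $\tau$, and so
$$
\Big(\int e_j\,d\eta\Big)^2\le2R_j\,I(\eta,\eta). \tag{2}
$$
Let $\eta^1,\dots,\eta^n\in\mathcal V$ be orthonormal for $\|\cdot\|_\xi$. By (2), the functional $\eta\mapsto\int e_j\,d\eta$ has squared norm at most $2\Lambda R_j$ on their span. Therefore
$$
n=\sum_j\sum_{i\le n}\Big(\int e_j\,d\eta^i\Big)^2\le2\Lambda R.\qquad\square
$$

Our perturbations are Fourier series. Let $\mathcal Q$ be a cube containing all relevant states in its interior, and let $(\phi_j)_{j\ge1}$ be its real trigonometric orthonormal basis, ordered by frequency. For a positive sequence $a$ and a signed measure $\nu$, put
$$
|\nu|_a^2=\sum_ja_j^2\Big(\int\phi_j\,d\nu\Big)^2 .
$$
A sequence is *rapidly decreasing* if it is $O(j^{-q})$ for every $q$.

**Lemma 2 (Domination of smooth kernels).** *Let $\mathcal K$ be a family of symmetric periodic kernels on $\mathcal Q\times\mathcal Q$ that is bounded in every $C^r$. There is a positive, rapidly decreasing sequence $a^0$ such that, whenever $\inf_ja_j/a_j^0>0$,*
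$$
\Big|\iint\kappa\,d\nu\,d\nu\Big|\le C_a|\nu|_a^2\qquad\text{for all }\kappa\in\mathcal K\text{ and all }\nu .
$$

**Proof.** Expand $\kappa=\sum\kappa_{ij}\phi_i\otimes\phi_j$. The sequence $\beta_j=\sup_{\kappa,i}|\kappa_{ij}|$ is rapidly decreasing, and $|\kappa_{ij}|\le\sqrt{\beta_i\beta_j}$ by symmetry. The Cauchy–Schwarz inequality gives the claim with $C_a=\sum_j\beta_j/a_j^2$. This is finite if we take $a_j^0=j\sqrt{\beta_j}+2^{-j}$. $\square$

Call $a$ *admissible* for $\mathcal K$ if $\inf_ja_j/a_j^0>0$ and $\sum_ja_j\|\phi_j\|_{C^3}\le1$. Small multiples of $j^{-q}$, with $q>1+3/d$, are admissible for every family. Small multiples of $a^0$ are admissible and give $C^\infty$ perturbations.

For a general system, let $a$ be admissible for the kernel $\chi(x)\chi(y)W(x-y)$, where $\chi$ is a smooth cutoff in $\mathcal Q$ equal to one on $\mathcal X$. With independent Brownian motions $B_j$, put $B(t,x)=\sum_ja_jB_j(t)\phi_j(x)$ and
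$$
\ell_0^\sigma=\ell_0-\sigma\nabla_xB\cdot f,\qquad \Psi^\sigma=\Psi+\sigma B(T,\cdot). \tag{3}
$$
These costs are continuous and converge uniformly to $\ell_0,\Psi$ as $\sigma\to0$.

**Theorem 1 (Finite branching).** *Consider a general system with any initial law $\rho_0$ and the costs (3), where $\sigma>0$. There is a random variable $b^*$ with $\mathbb Eb^*\le C/\sigma$ such that, almost surely, every optimal plan has the same state distributions $(P_t)_{t\le T}$ as an optimal plan with branching number at most $b^*$. The constant $C$ does not depend on $\rho_0$, $\ell_0$, $\Psi$ or $\sigma$.*

**Proof.** After integration by parts, the added cost is
$$
\xi(\omega)=\sigma\sum_ja_j\int_0^T\phi_j(x(t))\,dB_j(t).
$$
Formula (3) shows that $\mathbb E\|\xi\|_\infty\le C\sigma$. Expanding each $dB_j$ in the Haar basis $(h_i)$ writes $\xi$ as a Gaussian series with
$$
e_{ij}(\omega)=\sigma a_j\int_0^Th_i(t)\phi_j(x(t))\,dt .
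$$
Its finite partial sums are conditional expectations of $\xi$ in $C(\Gamma)$. They therefore converge uniformly almost surely, and case 2 of Lemma 1 holds with $L\le C\sigma$. Parseval's identity and Lemma 2 give
$$
\|\eta\|_\xi^2=\sigma^2\int_0^T|\eta_t|_a^2\,dt,\qquad I(\eta,\eta)\le\lambda C_a\sigma^{-2}\|\eta\|_\xi^2 .
$$

The optimal plans with given state distributions form a compact convex set, because the interaction term is constant on it. Let $P$ be an extreme point. If $\eta\in T_P$ and $\|\eta\|_\xi=0$, then $\eta_t=0$ for all $t$. For small $s$, the plans $P\pm s\eta$ then have the given distributions and average cost $J(P)$, so both are optimal. Extremality gives $\eta=0$. Lemma 1 now applies to $\mathcal V=T_P$, and we take $b^*=2\lambda C_a\sigma^{-2}R$. $\square$

In particular, with $M$ launch sites every optimal state distribution has at most $M+b^*$ atoms and no continuous part. If $\rho_0$ has no atoms, some optimal plan does not split at all.

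The proof of Lemma 1 uses only the form (1). Taking $\Gamma=\mathcal X$, with total mass as the only constraint, gives a static consequence that includes the borderline case between [1] and [6].

**Corollary 1 (Static energies).** *Let $V$ be continuous on a compact set $\mathcal X\subset\mathbb R^d$, let $a$ be as above, and let the $g_j$ be uniform on $[-1,1]$. Almost surely, the energy*
$$
\int\Big(V+\sum_ja_jg_j\phi_j\Big)d\rho+\iint W(x-y)\,d\rho\,d\rho
$$
*has a unique minimizer among probability measures on $\mathcal X$, and its support is finite.*

## 5 Platoon Structure of Smooth Systems

For smooth systems it suffices to perturb the terminal cost. Fix $\Psi_0$ as in (S2). We consider $\Psi=\Psi_0+\psi$ with $\psi\in\mathcal B$, where $\mathcal B$ is the closure in $C^2_{\rm loc}$ of the unit ball of $C_b^3(\mathbb R^d)$. This set is compact.

### 5.1 Best Responses

For later use, allow initial states within distance one of the sites. We have $c(z,u)\ge\frac12\|u\|_{L^2}^2-C$, and $I$ is bounded. Hence, for a large $R_0$, replacing controls of norm greater than $R_0$ by zero strictly lowers $J$ and $J_N$.

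Let $\Gamma_0$ be the set of trajectories with $\|u\|_{L^2}\le R_0$, with the weak topology on controls. It is compact and metrizable. On it the state path is continuous and $c$ is lower semicontinuous. So optimal plans and optimal $N$-agent strategies exist and are carried by $\Gamma_0$. Choose $\mathcal Q$ to contain the states of $\Gamma_0$ in its interior.

Let $\mathcal R$ be the compact set of nonnegative measures on $\Gamma_0$ of mass at most one. For $P\in\mathcal R$ put $U_P(t,\cdot)=2\lambda W*P_t$. The FW subproblem of [17] from the state $z$ is
$$
\min_u\ \mathcal A(u)+\Psi(E_z(u)),\qquad \mathcal A(u)=\int_0^T\Big(\tfrac12|u|^2+(V+U_P)(t,x)\Big)dt. \tag{4}
$$
We call its minimizers *best responses* to $P$. They also lie in $\Gamma_0$ if $R_0$ is large. An optimal plan is concentrated on its own best responses, since otherwise $J$ would decrease along the segment towards a plan of best responses.

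By Pontryagin's principle, a best response has $u=-G(x)^\top p$, where
$$
\dot x=H_p,\quad \dot p=-H_x,\qquad H=p\cdot f_0-\tfrac12|G^\top p|^2+V+U_P, \tag{5}
$$
and $p(T)=\nabla\Psi(x(T))$. Write $(X_t,Y_t)(\zeta)$ for the solution of (5) with initial data $\zeta=(z,p)$. We identify a best response with its initial data, which is a zero of the shooting function
$$
S(\zeta)=Y_T(\zeta)-\nabla\Psi(X_T(\zeta)).
$$

The set $\mathcal Z$ of triples $(P,\psi,\zeta)$ with $\zeta$ a best response is compact. Indeed, the backward adjoint equation bounds $p$ uniformly. Solutions of (5) therefore converge uniformly along subsequences, and optimality passes to the limit.

**Lemma 3 (Smooth dependence on the endpoint).** *For each $(P,\psi)\in\mathcal R\times\mathcal B$ there are maps $\mathsf x(t,y)$ and $\mathsf p(y)$, smooth in $y$ and vanishing near $\partial\mathcal Q$, such that every best response starting at a site satisfies*
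$$
x(t)=\mathsf x(t,x(T)),\qquad p(0)=\mathsf p(x(T)).
$$
*Their $y$-derivatives of each order are bounded uniformly in $t$, $P$ and $\psi$.*

The proof is in Appendix A. Note that the bounds hold for every order although $\Psi$ has only finitely many derivatives. From now on, admissibility refers to the family of kernels
$$
\kappa_{P,\psi}(y,y')=\lambda\int_0^TW\big(\mathsf x(t,y)-\mathsf x(t,y')\big)\,dt. \tag{6}
$$

### 5.2 The Finite Platoon Theorem

Assign $K$ platoons to the sites. Let $\theta=(w,p)$ consist of positive weights $w_1,\dots,w_K$, with total $\pi_m$ at site $z_m$, and $K$ initial costates. Solve $K$ copies of (5), coupled through the potential
$$
U(t,x)=2\lambda\sum_lw_lW(x-x_l(t)). \tag{7}
$$
On the open set of parameters for which the solution exists up to time $T$, this defines a plan $P_\theta$ with endpoints $y_k(\theta)$. Its cost is the $C^3$ function
$$
\mathcal J(\theta)=J(P_\theta)=\mathcal J_0(\theta)+\sum_kw_k\Psi(y_k(\theta)), \tag{8}
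$$
where $\mathcal J_0$ and $y_k$ are smooth and do not depend on $\Psi$. Every finitely supported optimal plan has the form $P_{\theta^*}$, with the costates given by Pontryagin's principle.

**Definition 1 (Regular terminal cost).** The cost $\Psi$ is *regular* if the optimal plan $P^*=P_{\theta^*}$ is unique, consists of finitely many platoons $\zeta_1,\dots,\zeta_K$, and satisfies:

- **(R1)** the platoons are the only best responses to $P^*$ from the sites;
- **(R2)** each matrix $\partial_pS(\zeta_k)$ is invertible;
- **(R3)** $D^2\mathcal J(\theta^*)$ is positive definite.

**Theorem 2 (Finite platoons).** *Consider a smooth system. Let $a$ be admissible and let the $g_j$ be independent and uniform on $[-1,1]$. For every $\sigma\in(0,1]$, the terminal cost*
$$
\Psi=\Psi_0+\sigma\sum_ja_jg_j\phi_j \tag{9}
$$
*is almost surely regular. The regular terminal costs are open and dense in $\Psi_0+C_b^r(\mathbb R^d)$ for every $3\le r\le\infty$.*

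**Proof.** Apply Lemma 1 with $e_j=\sigma a_j\phi_j(x(T))$, so that $\mathbb ER\le\sigma$ and $\|\eta\|_\xi=\sigma|\eta_T|_a$. Let $P$ be optimal and $\eta\in T_P$. By Lemma 3, a best response is determined by its endpoint, so $\|\cdot\|_\xi$ is a norm on $T_P$. By (6) and Lemma 2,
$$
I(\eta,\eta)=\iint\kappa_{P,\psi}\,d\eta_T\,d\eta_T\le C_a\sigma^{-2}\|\eta\|_\xi^2 .
$$
Hence $b(P)\le2C_a\sigma^{-2}R<\infty$. Almost surely, every optimal plan is finitely supported.

By the last assertion of Lemma 1, all optimal plans have the same terminal distribution. Distinct platoons have distinct endpoints, so this distribution determines the weights $w_k$, the endpoints $y_k$ and the terminal costates $\nabla\Psi(y_k)$. Backward uniqueness for the coupled system (5), (7) then determines the plan.

Conditions (R1)–(R3) and openness are proved in Appendix B. Density follows by applying the almost sure statement at an arbitrary base cost, with $a$ rapidly decreasing and $\sigma\to0$. $\square$

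Regularity has the following stability property.

**Lemma 4 (Persistence).** *Let $\Psi_0$ be regular. There is a constant $C$ such that the following holds for all sufficiently small balls $O_k$ about $\zeta_k$, once $(P,\psi)\in\mathcal R\times\mathcal B$ is close enough to $(P^*,0)$.*

1. *Every best response starting close enough to a site lies in some $O_k$.*
2. *The matrix $\partial_pS$ is invertible on $O_k$, and any two zeros $(z,p),(z',p')$ of $S$ in $O_k$ satisfy $|p-p'|\le C|z-z'|$.*

**Proof.** Part 1 follows from (R1) and the compactness of $\mathcal Z$. Near $\zeta_k$, the function $S$ depends continuously on $(P,\psi)$ in $C^1$. So $\partial_pS$ stays close on $O_k$ to the invertible matrix in (R2). Integrating $DS$ along the segment between two zeros gives part 2. $\square$

### 5.3 The Number of Platoons

The proof of Theorem 2 gives $\mathbb EK\le M+C/\sigma$. Analytic convex problems have far fewer platoons.

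**Theorem 3 (Number of platoons).** *Suppose in addition that $f_0,G,V,W,\Psi_0$ are real analytic and that $W$ is positive semidefinite. Let $a_j=c_0j^{-q}$ be admissible. For every integer $A\ge1$ there is a constant $C$ such that, for all small $\sigma$, the number $K$ of platoons for (9) satisfies*
$$
\mathbb P\Big(K>C\log^{d-1}(1/\sigma)\Big)\le C\sigma^A .
$$

The proof is in Appendix C. Proposition 1 below shows that the exponent $d-1$ cannot be lowered.

Both proofs use the following estimate. Write $\|\nu\|_W^2=\iint W(x-y)\,d\nu\,d\nu$. If $P^0$ is optimal for $\Psi_0$, and $P$ is optimal for a terminal cost within $\sigma$ of $\Psi_0$ in the uniform norm, then
$$
\lambda\int_0^T\|P_t-P_t^0\|_W^2\,dt\le J_{\Psi_0}(P)-J_{\Psi_0}(P^0)\le2\sigma. \tag{10}
$$
The first inequality holds because the linear term in the expansion of $J_{\Psi_0}$ at its minimizer is nonnegative.

## 6 Applications and Examples

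### 6.1 Exact Deployment on $N$ Agents

For a regular cost, define
$$
Q(v)=\min_{v'}D^2\mathcal J(\theta^*)\big[(v,v'),(v,v')\big],
$$
where $v\in\mathbb R^K$ has sum zero at each site and $v'$ ranges over costate variations. By (R3), $Q$ is positive definite.

**Theorem 4 (Exact deployment).** *Let $\Psi$ be regular. Let $N$ range over integers for which all $N\pi_m$ are integers, and start $N\pi_m$ agents at $z_m$. For all large $N$, every minimizer of $J_N$ uses exactly $K$ distinct trajectories. Its empirical plan is $P_\theta$ with $|\theta-\theta^*|\le C/N$, and*
$$
\min J_N=J^*+\frac1{2N^2}\min_nQ(n-Nw^*)+O(N^{-3}), \tag{11}
$$
*where $n\in\mathbb Z^K$ has total $N\pi_m$ at each site.*

**Proof.** Rounding $Nw^*$ and expanding $\mathcal J$ gives $\min J_N\le J^*+C/N^2$. By compactness, lower semicontinuity and uniqueness, the optimal empirical plans $P^N$ converge to $P^*$.

Freeze all agents except the $i$th. Its self-interaction is constant, so $\omega_i$ is a best response to $P^N-N^{-1}\delta_{\omega_i}$. These measures converge to $P^*$ uniformly in $i$. By Lemma 4, the initial data of every agent lie in some $O_k$.

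Since $\nabla W(0)=0$, restoring the self-interaction does not change (5) along $\omega_i$. The initial data of all agents are therefore zeros of one shooting function, that of $P^N$. Agents in the same $O_k$ start at the same site, so by Lemma 4 they coincide. As the balls can be taken arbitrarily small and $P^N\to P^*$, we obtain $P^N=P_\theta$ with $\theta\to\theta^*$.

Conversely, every $P_\theta$ with $Nw\in\mathbb Z^K$ is an $N$-agent strategy. The quadratic growth in (R3) gives $|\theta-\theta^*|\le C/N$ at an optimum. Taylor expansion of the $C^3$ function $\mathcal J$, minimized over the costates and the integer weights, gives (11). $\square$

The $N$-agent problem thus reduces to a bounded number of choices of $n$, each followed by a locally strongly convex problem in $Kd$ variables. Neither number depends on $N$. With one site and $K\ge2$, the order $N^{-2}$ is attained for infinitely many $N$, since $Nw_1^*$ and $(N+1)w_1^*$ cannot both be close to integers.

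### 6.2 UAV Swarms and Satellite Constellations

The UAV model of [17] is a smooth system once its obstacle penalty is smoothed. The satellite model is one if gravity is regularized inside the Earth, the terminal cost is smoothed at the origin, and the thrust bound is dropped. On compact state and control sets that avoid the gravitational singularity, both are general systems as they stand.

Theorem 4 shows that smooth repulsion generically fails to separate the agents. At an exact optimum, a fraction at least $1/K-o(1)$ of all pairs coincide throughout the mission. The concentration persists when the agents start from different points.

**Corollary 2 (Extended launch sites).** *Let $\Psi$ be regular. If $\delta$ is small and the initial law gives mass $\pi_m$ to the ball $B(z_m,\delta)$ for each $m$, then every optimal plan is carried by $K$ families of trajectories, each of diameter at most $C\delta$ at all times.*

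**Proof.** Using the controls of $P^*$ from the new initial states costs $J^*+o(1)$ as $\delta\to0$. Hence the optimal plans converge to $P^*$. They are concentrated on their own best responses. Lemma 4 places these in the balls $O_k$, with initial data differing by at most $C\delta$ within each ball. Gronwall's inequality completes the proof. $\square$

Smoothness of $W$ matters here, by the splitting argument used for static energies in [1]. Take $W(x)=e^{-|x|}$ and replace an atom of a plan by two halves with controls $u\pm sv$, where $DE_z(u)v\ne0$. The atom's self-interaction falls by an amount of order $s$. All other terms rise by at most $O(s^2)$, since $W$ is Lipschitz and semiconcave. For this kernel, optimal plans have no atoms.

### 6.3 A Symmetric Swarm (Sharpness)

Let $d\ge2$, $\dot x=u$, $V=0$, $\Psi_0=|x|^2/2$, $W=e^{-|x|^2/2}$ and $\rho_0=\delta_0$.

**Proposition 1 (Lower bound).** *For large $\lambda$, no optimal plan of this problem is finitely supported. Moreover, for small $\sigma$ and any perturbation of $\Psi_0$ of uniform norm at most $\sigma$, an optimal plan with $K$ platoons satisfies*
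$$
K\ge c_1\left(\frac{\log(1/\sigma)}{\log\log(1/\sigma)}\right)^{d-1},
$$
*where $c_1>0$ does not depend on the perturbation.*

**Proof.** Since $\|\cdot\|_W$ is a norm, (10) with $\sigma=0$ shows that the optimal distributions $P_t^0$ are unique. They are therefore rotation invariant. Staying at the origin costs $\lambda T$, whereas two opposite unit-speed platoons cost
$$
\frac{T+T^2}2+\frac\lambda2\int_0^T(1+e^{-2t^2})\,dt,
$$
which is smaller for large $\lambda$. So there are $r_0\in(0,1)$ and a time interval on which $P_t^0(|x|>r_0)\ge r_0$. Rotation invariance proves the first claim.

Let $P$ be a perturbed optimum with $K$ platoons. Choose $2\le n\le CK^{1/(d-1)}$ with $\binom{n+d-1}{d-1}>K$. At each time in that interval, some homogeneous polynomial $\varphi$ of degree $n$, with mean square one on the unit sphere, vanishes at all $K$ positions. Put $h=\varphi^2e^{-|x|^2/2}$. Rotation invariance and bounded support give
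$$
\int h\,d(P_t^0-P_t)=\int|x|^{2n}e^{-|x|^2/2}\,dP_t^0\ge C^{-n}.
$$
The coefficients $h_\beta$ of $\varphi^2$ are at most $C^n$ in absolute value, as one sees by expanding $\varphi$ in Legendre polynomials on $[-1,1]^d$. Also,
$$
\|\nu\|_W^2=\sum_\beta\frac1{\beta!}\Big(\int x^\beta e^{-|x|^2/2}\,d\nu\Big)^2 .
$$
Since $\sum_\beta\beta!\,h_\beta^2\le C^n(2n)!$, the Cauchy–Schwarz inequality gives $\|P_t^0-P_t\|_W^2\ge e^{-Cn\log n}$ on the interval. By (10), $\log(1/\sigma)\le Cn\log n$, and the bound follows. $\square$

## 7 Conclusions

For smooth kernels and finitely many launch sites, the optimal swarm in OM-MFC is generically a finite set of platoons. For smooth systems, assigning agents to these platoons, with an $O(1/N)$ adjustment, is exactly optimal for large $N$. A model that must keep agents apart therefore needs a nonsmooth kernel or an explicit separation constraint.

Proposition 1 shows that some genericity is necessary. Our perturbations range over an infinite-dimensional space, and the theorems do not certify a given unperturbed instance. It remains open whether a finite-dimensional family, such as the quadratic terminal costs, already suffices.

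## Appendix A: Proof of Lemma 3

We use the classical fact that a minimizer with a free endpoint has no conjugate point at the final time.

**Lemma 5 (No terminal conjugate point).** *Let $\mathcal A$ and $E$ be $C^2$ maps from a Hilbert space to $\mathbb R$ and $\mathbb R^n$, with $DE$ surjective, and let $\Phi\in C^2(\mathbb R^n)$. Let $p\mapsto(u(p),Y(p))$ be $C^1$ on an open subset of $\mathbb R^n$, with*
$$
D\mathcal A(u(p))+Y(p)\cdot DE(u(p))=0. \tag{12}
$$
*Put $X=E\circ u$, and suppose that $(X,Y)$ is an immersion. If $u(\bar p)$ minimizes $\mathcal C=\mathcal A+\Phi\circ E$, then $DX(\bar p)$ is invertible.*

**Proof.** At $\bar p$, criticality and surjectivity give $Y=\nabla\Phi(X)$. Let primes denote derivatives in a given direction at $\bar p$. Differentiating (12) yields
$$
D^2\mathcal C[u',v]=(\nabla^2\Phi\,X'-Y')\cdot DE\,v\qquad\text{for all }v.
$$
Suppose $X'=DE\,u'=0$. Then $D^2\mathcal C[u',u']=0$. Since $D^2\mathcal C$ is positive semidefinite, $D^2\mathcal C[u',\cdot]=0$. Surjectivity gives $Y'=0$, so the direction is zero. $\square$

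Along solutions of (5), identity (12) holds with $Y=Y_T$. To see this, let $\delta x$ be the state variation caused by a control variation $v$, and integrate
$$
\frac d{dt}(p\cdot\delta x)=-\nabla(V+U_P)\cdot\delta x-u\cdot v .
$$
The flow of (5) is a local diffeomorphism, so $p\mapsto(X_T,Y_T)$ is an immersion. By Lemma 5, $\partial_pX_T$ is invertible at every best response. Its inverse is bounded on the compact set $\mathcal Z$.

System (5) does not involve $\Psi$, and all derivatives of its vector field in $(x,p)$ are locally bounded, uniformly in $t$ and $P$. By the inverse function theorem, $X_T(z,\cdot)$ is therefore injective on a ball of fixed radius about the costate of any best response. Its inverse is defined on a ball of fixed radius about the endpoint $y$, with uniformly bounded derivatives of each order.

Let $(z,p)$ and $(z',p')$ be best responses from sites for the same $(P,\psi)$, with endpoints $y,y'$. Their terminal costates are $\nabla\Psi(y)$ and $\nabla\Psi(y')$. Gronwall's inequality, applied backward, gives
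$$
|z-z'|+|p-p'|\le C|y-y'|.
$$
So there is a uniform $r_1>0$ such that $|y-y'|<r_1$ forces $z'=z$ and forces $p'$ to be the value of the local inverse at $y'$.

Fix a finite smooth partition of unity on the endpoints of $\Gamma_0$, with supports of diameter less than $r_1$ in the interior of $\mathcal Q$. For each support containing the endpoint of such a best response, take its local inverse and the composition of that inverse with $X_t(z,\cdot)$. Summing these maps against the partition gives $\mathsf p$ and $\mathsf x$. $\square$

## Appendix B: Completion of the Proof of Theorem 2

We use parametric transversality in the following form. Let $\Xi(\vartheta,g)\in\mathbb R^{n'}$ be $C^1$, where $\vartheta$ lies in a manifold of dimension $n\le n'$ and $g$ is finite-dimensional. Suppose that $\partial_g\Xi$ is everywhere surjective. Then, for almost every $g$, zero is a regular value of $\Xi(\cdot,g)$. In particular, there are no zeros if $n<n'$. This is Sard's theorem for the projection of $\{\Xi=0\}$ onto the $g$ variables.

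Fix $K$ and an assignment of platoons to sites. There are countably many such choices. A fixed finite set of the $\phi_j$ interpolates arbitrary values, gradients and Hessians at any $K+1$ distinct interior points of $\mathcal Q$. We use their coefficients as the parameter $g$ and condition on the others. The exceptional sets below are projections of $\sigma$-compact sets, hence measurable, so Fubini's theorem applies.

Let $\Theta$ be the open set of $\theta$ for which the endpoints are distinct interior points of $\mathcal Q$ and $(w,p)\mapsto(w,y)$ has invertible differential. This set does not depend on $\Psi$.

The optimal parameter $\theta^*$ belongs to $\Theta$. Its endpoints are distinct by Lemma 3. For invertibility, apply Lemma 5 to the $K$ controls with the weights $w^*$ held fixed. The endpoint map is the product of the $K$ endpoint maps, and the terminal cost is $\sum_kw_k^*\Psi(y_k)$. Identity (12) holds with multipliers $w_k^*p_k(T)$, because $W$ is even.

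**Condition (R3).** In the local coordinates $(w,y)$, the part of $D\mathcal J$ that depends on $\Psi$ is
$$
\sum_k\Psi(y_k)\,dw_k+\sum_kw_k\nabla\Psi(y_k)\cdot dy_k .
$$
Interpolation makes this an arbitrary covector. Transversality for $\Xi=D\mathcal J$ shows that, almost surely, all critical points in $\Theta$ are nondegenerate. At the minimizer $\theta^*$ the Hessian is then positive definite.

**Condition (R2).** Let $X_T,Y_T,S$ refer to the frozen potential $U_{P_\theta}$. Fix $k$ and restrict to the open subset of $\Theta$ on which $\partial_pX_T(\zeta_k)$ is invertible. It contains $\theta^*$ by Appendix A. Failure of (R2) gives a solution of
$$
D\mathcal J(\theta)=0,\qquad\big(\partial_pY_T-\nabla^2\Psi(y_k)\,\partial_pX_T\big)(\zeta_k)\,v=0,\qquad v\in\mathbb S^{d-1}.
$$
There is one more equation than there are unknowns. Values and gradients of $\Psi$ control the first block. Its Hessian at $y_k$ controls the second, because $\partial_pX_T\,v\ne0$. So there is almost surely no solution.

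**Condition (R1).** An additional best response $\zeta_0=(z_m,p_0)$ has an endpoint $y_0$ distinct from $y_1,\dots,y_K$, by Lemma 3. Let $\mathcal C(\zeta)$ be the cost (4) of the solution of (5) starting at $\zeta$, and let platoon $k$ start at $z_m$. Then
$$
D\mathcal J(\theta)=0,\qquad S(\zeta_0)=0,\qquad\mathcal C(\zeta_0)-\mathcal C(\zeta_k)=0 .
$$
Consider this system on the open set of $(\theta,p_0)$ for which the $K+1$ endpoints exist and are distinct interior points of $\mathcal Q$. Again there is one more equation than there are unknowns. The gradient and value of $\Psi$ at $y_0$ control the last two blocks. So there is almost surely no solution.

**Openness.** Let $\Psi$ be regular and let $\Psi'-\Psi\to0$ in $C_b^3$. By compactness and uniqueness, optimal plans $P'$ for $\Psi'$ converge to $P^*$. By Lemma 4, the best responses to $P'$ from the sites lie in the balls $O_k$, with at most one in each. Each ball receives positive mass, because $P'\to P^*$.

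Thus $P'=P_{\theta'}$ with $\theta'\to\theta^*$, and (R1) and (R2) hold. By (8), the perturbed function $\mathcal J$ has positive definite Hessian on a fixed ball about $\theta^*$. This gives (R3) and uniqueness. $\square$

## Appendix C: Proof of Theorem 3

All initial states in this appendix are sites. Fix an optimal plan $P^0$ for $\Psi_0$. Let $Z_0$ be its compact set of best responses and $S_0$ its shooting function. Let $P$ be optimal for (9). Constants below are independent of $\sigma$ and of the sample.

**Step 1: the platoons lie near an analytic hypersurface.** Positive semidefiniteness gives $|W*\nu|\le\sqrt{W(0)}\,\|\nu\|_W$ and
$$
|W*\nu(x)-W*\nu(x')|\le\sqrt{2W(0)-2W(x-x')}\,\|\nu\|_W\le C|x-x'|\,\|\nu\|_W .
$$
Together with (10), this yields
$$
\int_0^T\|U_P(t)-U_{P^0}(t)\|_{C^1}\,dt\le C\sqrt\sigma. \tag{13}
$$
By compactness of $\mathcal Z$, the best responses to $P$ approach $Z_0$ uniformly as $\sigma\to0$. They are zeros of their own shooting function, so (13) and Gronwall's inequality give
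$$
|S_0(\zeta)|\le C_0\sqrt\sigma\qquad\text{on }\operatorname{supp}P. \tag{14}
$$

The function $S_0$ is analytic in $p$ on its open domain. We claim that it does not vanish identically near any point of $Z_0$. If it did, it would vanish on the whole connected component of that point. By (12), the cost (4) would be constant on this component, which would therefore lie in $Z_0$. Since $Z_0$ is a compact subset of the domain, the component would be a nonempty open compact subset of $\mathbb R^d$. This is impossible.

**Step 2: two uniform estimates.** Fix an integer $r\ge dq$. Let $h(z,p)$ be $C^r$ and compactly supported in $p$, and extend it smoothly off the sites. Compose it with the maps $(\mathsf x(0,\cdot),\mathsf p)$ of Lemma 3. The frequency of $\phi_j$ is of order $j^{1/d}$, so the Fourier coefficients $\hat h_j$ of the composition satisfy $\sum_jj^{2q}\hat h_j^2\le C\|h\|_{C^r}^2$. Hence
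$$
\Big|\int h\,d\eta\Big|\le C\|h\|_{C^r}\,|\eta_T|_a\qquad(\eta\in T_P). \tag{15}
$$

The vector field of (5) extends holomorphically to a fixed complex neighborhood of any bounded real set, with bounds uniform in $P$. By (13) and Gronwall's inequality, for small $\sigma$ its flow is holomorphic in $p$ on a fixed complex neighborhood $\mathcal O$ of $Z_0$. After shrinking $\mathcal O$, the function
$$
I(\zeta,\zeta')=\lambda\int_0^TW\big(X_t(\zeta)-X_t(\zeta')\big)\,dt
$$
is holomorphic and uniformly bounded on $\mathcal O\times\mathcal O$.

**Step 3: division.** Put $l=r+2A$. At each point of $Z_0$, choose a component $s$ of $S_0$ that is not locally zero. Choose real affine coordinates $(p',p_d)$ centered there, such that $s(0,p_d)\not\equiv0$.

The Weierstrass division theorem with bounds [10, Theorem 6.1.1] gives a centered polydisc in $\mathcal O$ and an integer $n_0$ with the following property. Every holomorphic function $h$ on the polydisc with $|h|\le1$ can be written
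$$
h=s^l\tilde h+\sum_{i<n_0}h_i(p')\,p_d^i,
$$
with $\tilde h$ and the $h_i$ holomorphic and bounded by a constant independent of $h$.

Cover $Z_0$ by finitely many of the corresponding real boxes of half the size. Take a subordinate smooth partition of unity $(\chi_\alpha)$ on a neighborhood of $Z_0$. For small $\sigma$, this neighborhood contains $\operatorname{supp}P$. Let $\mathcal V\subset T_P$ consist of the measures that annihilate, in every chart, the functions
$$
\chi_\alpha\,(p')^\beta p_d^i,\qquad|\beta|\le n,\quad i<n_0 .
$$
Its codimension is at most $Cn^{d-1}$.

On the smaller box, the Taylor remainder of $h_i$ beyond degree $n$ has $C^r$ norm at most $Ce^{-n/C}$. Choose $n$ of order $\log(1/\sigma)$ so that this is at most $\sigma^A$.

Let $\gamma$ be a smooth compactly supported function equal to one on $[-C_0,C_0]$. By (14), the term $\chi_\alpha s^l\tilde h$ agrees on $\operatorname{supp}P$ with $\chi_\alpha s^l\gamma(s/\sqrt\sigma)\tilde h$. The latter has $C^r$ norm at most $C\sigma^{(l-r)/2}=C\sigma^A$.

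Applying (15) to these two kinds of terms and summing over the charts, we obtain
$$
\Big|\int h\,d\eta\Big|\le C\sigma^A\,|\eta_T|_a\,\sup_{\mathcal O}|h| \tag{16}
$$
for every $\eta\in\mathcal V$ and every bounded holomorphic $h$ on $\mathcal O$.

**Step 4: counting.** Apply (16) in each variable of $I(\zeta,\zeta')$. For $\eta\in\mathcal V$ this gives
$$
I(\eta,\eta)\le C\sigma^{2A}|\eta_T|_a^2=C\sigma^{2A-2}\|\eta\|_\xi^2 .
$$
By Lemma 1, $\dim\mathcal V\le C\sigma^{2A-2}R$, where $\mathbb ER\le\sigma$. Markov's inequality shows that $\mathcal V=\{0\}$ outside an event of probability at most $C\sigma^{2A-1}\le C\sigma^A$. Outside that event,
$$
K-M=\dim T_P\le Cn^{d-1}\le C\log^{d-1}(1/\sigma).\qquad\square
$$
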